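# A SHARP LOWER BOUND FOR THE SPACE DILATION ALGORITHM WITH WOLFE STEPS ON MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Shor's r-algorithm with Wolfe step lengths is known to converge on regular, coercive, strictly convex minimax problems. For any fixed parameters of the algorithm and all large $n$, we construct a regular problem on $R^n$, and admissible step lengths, for which order $n^2\log(1/\varepsilon)$ iterations are needed to reach accuracy $\varepsilon$. This holds for all $\varepsilon$ below a threshold independent of $n$. The objective is a maximum of two functions whose condition numbers are arbitrarily close to one. A matching upper bound holds on this class for all admissible step lengths. In Hilbert space the construction gives a run that fails to converge.*

## 1. INTRODUCTION

We are concerned with the speed of space dilation methods on the problem

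$$\min_{x\in R^n} f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x).\tag{1}$$

Write $x^*$ for its solution and $f^*$ for its value. Pham Trong Quat [6] combined Shor's r-algorithm [7] with step length conditions taken from Wolfe [8]. He proved convergence when the $f_i$ are strictly convex and continuously differentiable, $f$ is coercive, and

$$0\notin \operatorname{aff}\partial f(x)\quad\text{for all } x\ne x^*\text{ in the initial level set}.\tag{2}$$

Since no auxiliary problem has to be solved, he proposed the algorithm for large problems. We ask what dependence on $n$ can be added to his theorem.

For $0<\tau\le 1/10$, let $\mathcal P(\tau)$ be the class of pairs of differentiable functions such that, for some unit vector $e$,

$$\begin{gathered}f_1(0)=f_2(0)=0,\qquad f_1'(0)=0,\qquad |f_1'(x)-f_2'(x)-e|\le\tau\ \text{ for all }x,\\ x\mapsto f_i'(x)-x\ \text{ is $\tau$-Lipschitz}\quad(i=1,2).\end{gathered}\tag{3}$$

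Thus $f$ is a small perturbation of $\frac12|x|^2+\max\{0,-e\cdot x\}$, with $x^*=0$ and $f^*=0$. Every such problem satisfies the assumptions of [6]. For large $n$ we construct a problem in $\mathcal P(\tau)$ and an admissible run, starting at bounded distance from $x^*$, for which

$$f(x_k)-f^*\ge c\exp(-Ck/n^2)\qquad\text{for all }k.$$

We also prove an upper bound of the same form for every admissible run. The constants depend on $\tau$ and on the parameters of the algorithm, but not on $n$.

In particular, a fixed accuracy can cost order $n^2$ iterations. The subgradient method without dilation reaches the same accuracy on these problems in a number of steps independent of $n$. The order $n^2\log(1/\varepsilon)$ is what the ellipsoid method guarantees for general convex functions [5].

The lower bound concerns the worst choice of step lengths allowed by the conditions of [6]. Our steps are within any prescribed relative error of the exact line minimizers, but we make no claim for the exact line search itself.

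The closest rate result we know is that of Burke, Lewis and Overton [1], who proved linear convergence of the r-algorithm on two-dimensional quadratics. Guo and Lewis [3] observed numerically that Shor updates can cycle at a point where (2) fails. Chen [2] obtained arbitrarily slow linear rates for a different method, BFGS, on semialgebraic functions in $R^4$. We know of no earlier lower bound superlinear in $n$ for the r-algorithm under (2).

As is common in counterexamples for variable metric methods, we prescribe the iterates first and the function afterwards. Liu, Wang, Wen, Yuan and Zhang [4] do this for DFP by correcting $\frac12|x|^2$ on disjoint balls along a spiral, and we use the same device. The mechanism that slows our run is specific to minimax problems: near each point of the spiral the algorithm crosses the surface $f_1=f_2$ many times, eventually order $n$ times.

Section 2 recalls the algorithm. Section 3 contains the upper bound, and Section 4 the example.

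## 2. ALGORITHM

The parameters satisfy

$$0<m_2<m_1<1/2,\qquad 0<\beta<1,\qquad \alpha=1/\beta .\tag{4}$$

Start with a point $x_1$, the gradient $g_1$ of a function active at $x_1$, the vector $g_0=0$ and the matrix $M_0=I$. Iteration $k$ is as follows.

*Step 1:* Stop if $g_k=0$. Otherwise put $y_k=g_k-g_{k-1}$ and

$$M_k=M_{k-1}+\sigma_ky_ky_k^T,\qquad \sigma_k=\frac{\alpha^2-1}{y_k^TM_{k-1}^{-1}y_k}.\tag{5}$$

*Step 2:* Put $d_k=M_k^{-1}g_k$ and $\rho_k=g_k\cdot d_k$.

*Step 3:* Choose $t_k\ge0$ and the gradient $g_{k+1}$ of a function active at

$$x_{k+1}=x_k-t_kd_k\tag{6}$$

so that

$$f(x_{k+1})\le f(x_k)-m_2t_k\rho_k,\qquad g_{k+1}\cdot d_k\le m_1\rho_k.\tag{7}$$

Any sequence obtained in this way is called a *run*.

**Remark 1.** This is the algorithm of [6], written in terms of $M_k=(B_kB_k^T)^{-1}$, where $B_k$ is the product of the dilation operators. The inequalities (7) are conditions (10) and (11) there.

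**Lemma 1.** *In every run:*

i) $\det M_k=\alpha^{2k}$ *and* $M_{k-1}\preceq M_k\preceq\alpha^2M_{k-1}$;

ii) $d_{k+1}=M_k^{-1}(g_k+\gamma y_{k+1})$, *where* $\gamma=\beta^2-(1-\beta^2)\dfrac{y_{k+1}\cdot d_k}{y_{k+1}^TM_k^{-1}y_{k+1}}$;

iii) $\sigma_{k+1}\le4\alpha^2/\rho_k$.

P r o o f. Parts i) and ii) follow from (5) by the determinant and inversion formulas for a rank-one change. By (7), $|y_{k+1}\cdot d_k|\ge\rho_k/2$. The Cauchy–Schwarz inequality then gives $y_{k+1}^TM_k^{-1}y_{k+1}\ge\rho_k/4$, which proves iii). ∎

## 3. CONVERGENCE

In this section $m$ is arbitrary, and we make two assumptions.

**(A1)** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**(A2)** For every $x$ with $f(x)\le f(x_1)$ there is a vector $a$ with $|a|\le K|x-x^*|$ such that the number

$$a\cdot f_i'(x)-f_i(x)+f^*\tag{8}$$

is nonnegative and does not depend on $i$.

Assumption (A2) implies (2), because for $x\neq x^*$ the functional $a$ is a positive constant on $\partial f(x)$.

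**Lemma 2.** i) *Every pair in $\mathcal P(\tau)$ satisfies* (A1) *and* (A2) *for every $x_1$, with $\mu=0.9$, $L=1.1$, $K=2$.*

ii) *Suppose that* (A1) *holds, that all $f_i$ are active at $x^*$, and that the vectors $f_i'(x^*)$ are affinely independent. Then* (A2) *holds when $x_1$ is close enough to $x^*$.*

P r o o f. i) Assumption (A1) is immediate. Let $h=f_1-f_2$ and

$$a=x+se,\qquad s=\frac{h(x)-x\cdot h'(x)}{e\cdot h'(x)}.$$

Then $a\cdot h'(x)=h(x)$, so (8) does not depend on $i$. By (3), $|s|\le2\tau|x|/(1-\tau)$. Hence

$$a\cdot f_1'(x)-f_1(x)\ge\Big(\frac{1-\tau}2-\frac{2\tau(1+\tau)}{1-\tau}\Big)|x|^2\ge0 .$$

ii) By affine independence, the numbers (8) can be made equal with $a=x-x^*+O(|x-x^*|^2)$. Averaging them with the Lagrange multipliers of $x^*$ shows that their common value is at least $\frac\mu2|x-x^*|^2-O(|x-x^*|^3)$. ∎

In the rest of this section, constants depend only on $\beta,m_2,\mu,L,K$. As long as the iterates are not optimal, put

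$$\Delta_j=f(x_j)-f^*,\qquad \delta_j=\log\frac{\Delta_j}{\Delta_{j+1}},\qquad w_j=\frac{\Delta_j}{\sqrt{\rho_j}},\qquad D_{jk}=\operatorname{diam}\{x_j,\dots,x_k\}.$$

Condition (7) and strong convexity give

$$t_j\sqrt{\rho_j}\le \delta_jw_j/m_2,\qquad D_{jk}\le C\sqrt{\Delta_j}.\tag{9}$$

**Lemma 3.** *Under* (A1) *and* (A2),

$$w_k\le C\sqrt{\Delta_1}+C\sum_{j<k}\delta_jw_j+C\Big(\sum_{j<k}w_j^2D_{jk}^2/\Delta_j\Big)^{1/2}.\tag{10}$$

P r o o f. Take the vector $a$ of (A2) at $x_k$. Then $|a|\le C\sqrt{\Delta_k}$ and $\Delta_k\le a\cdot g_k$. Therefore

$$w_k^2\le a^TM_ka\le\alpha^2|a|^2+\sum_{j<k}\sigma_{j+1}(a\cdot y_{j+1})^2 .$$

Let $g_j=f_i'(x_j)$ and $g_{j+1}=f_{i'}'(x_{j+1})$. Use first (A2), and then Taylor's formula at $x_j$ and $x_{j+1}$. This gives

$$\begin{aligned}a\cdot y_{j+1}&=f_{i'}(x_k)-f_i(x_k)+O(\sqrt{\Delta_j}D_{jk})\\&=y_{j+1}\cdot(x_k-x_{j+1})+\big[f(x_{j+1})-f(x_j)+t_j\rho_j\big]+O(\sqrt{\Delta_j}D_{jk}).\end{aligned}$$

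We estimate the three terms in the $\ell_2$ norm with weights $\sigma_{j+1}$. By the triangle inequality and (5), the first contributes at most

$$\sum_{l<k}t_l\Big(\sum_{j<l}\sigma_{j+1}(y_{j+1}\cdot d_l)^2\Big)^{1/2}\le\sum_{l<k}t_l\sqrt{d_l^TM_ld_l}=\sum_{l<k}t_l\sqrt{\rho_l}.$$

The bracket lies in $[0,t_j\rho_j]$, so by Lemma 1 iii) it contributes at most $2\alpha\sum_{j<k}t_j\sqrt{\rho_j}$. By (9), both contributions are covered by the second term of (10). By Lemma 1 iii), the remainder is covered by the third. ∎

**Theorem 1.** *Assume* (4), (A1) *and* (A2), *and let $\Gamma$ bound all $|f_i'|$ on the initial level set. Then every run satisfies*

$$f(x_k)-f^*\le C\,\Gamma^2\exp(-ck/n^2),$$

*where $c,C>0$ depend only on $\beta,m_2,\mu,L,K$.*

P r o o f. Fix $k$ with $\Delta_k>0$, and let $H=1+\log(\Gamma^2/(2\mu\Delta_k))$. Since $\Delta_1\le\Gamma^2/(2\mu)$, we have $1+\sum_{j<k}\delta_j\le H$.

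Put $k_0=1$ and $W_0=\max\{w_1,\sqrt{\Delta_1}\}$. By (10), $W_0\le C\sqrt{\Delta_1}$. Let $k_{r+1}$ be the first index $j\in(k_r,k]$ with $w_j\ge2W_r$, and put $W_{r+1}=w_{k_{r+1}}$. The process stops at some $r=J$, and then $w_j\le2W_J$ for all $j\le k$.

For $r<J$ let $N_r=k_{r+1}-k_r$. Let $\theta_r$ be the sum of the $\delta_j$ over $k_r\le j<k_{r+1}$, increased by $1$ if $r=0$. We claim that

$$D_{j,k_{r+1}}^2\le C\Delta_j\theta_r\qquad(k_r\le j<k_{r+1}).\tag{11}$$

If $\theta_r\ge1$, this follows from (9). Otherwise $r\ge1$. Put $s=k_r$. For $s\le l\le k_{r+1}$, strong convexity, the monotonicity of the matrices and (9) give

$$\frac\mu2|x_l-x_s|^2\le g_s\cdot(x_s-x_l)\le\sqrt{\rho_s}\sum_{s\le i<l}t_i\sqrt{\rho_i}\le\frac{2\Delta_s\theta_r}{m_2}.$$

Since $\Delta_s\le3\Delta_j$ in this case, (11) follows.

Apply (10) at the index $k_{i+1}$, and use (11) and the triangle inequality for the diameters. We obtain

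$$\frac{W_{i+1}}{W_i}\le C2^{-i}+C\sum_{r\le i}2^{r-i}\Big(\theta_r+\sum_{s=r}^i\sqrt{N_r\theta_s}\Big).$$

Sum over $i<J$, using $\log u\le u$, $\sum N_r\le k$ and $\sum\theta_r\le H$. The Cauchy–Schwarz inequality yields

$$\log\frac{W_J}{W_0}\le CH+C\sum_{r\le s}2^{r-s}\sqrt{N_r\theta_s}\le C(H+\sqrt{kH}).$$

Hence $\Gamma^2/\rho_j=\Gamma^2w_j^2/\Delta_j^2\le\exp\big(C(H+\sqrt{kH})\big)$ for $j\le k$.

We finish by comparing the determinant with the norm, as is standard for space dilation [7]. By Lemma 1,

$$\alpha^{2k/n}\le\|M_k\|\le\alpha^2+Ck\max_{j\le k}\Gamma^2/\rho_j .$$

Since $\log k\le\sqrt k$, this gives $k/n\le C(H+\sqrt{kH})$. Thus $H\ge ck/n^2$, as required. ∎

## 4. EXAMPLE

A *formal run* is a sequence of states $(x_k,g_k,M_k)$ that obeys (5) and (6) with $t_k>0$. No function is involved. Translations of $x$, and linear changes

$$x\mapsto Px,\qquad g\mapsto P^{-T}g,\qquad M\mapsto P^{-T}MP^{-1},$$

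take formal runs to formal runs. A step $s=x_{k+1}-x_k$ is called *$\theta$-exact* if

$$|g_{k+1}\cdot s|\le\theta|g_k\cdot s|,\qquad |s|^2\ge(1-\theta)|g_k\cdot s|.\tag{12}$$

We split the space as $R^3\oplus V$ and write $x=(X,z)$ and $g=(q,v)$. The notation $M=[A,\Pi,Z]$ means that

$$x^TMx=(X+\Pi^Tz)^TA(X+\Pi^Tz)+z^TZz .$$

We call $\tilde v=v-\Pi q$ the *reduced part* of $g$. Then

$$M^{-1}g=(A^{-1}q-\Pi^TZ^{-1}\tilde v,\ Z^{-1}\tilde v),\qquad g^TM^{-1}g=q^TA^{-1}q+\tilde v^TZ^{-1}\tilde v .\tag{13}$$

If $y$ has first component $\xi$ and reduced part $\tilde y$, the update (5) becomes

$$A_+=A+\sigma\xi\xi^T,\qquad \Pi_+=\Pi+\sigma\tilde y\,\xi^TA_+^{-1},\qquad Z_+=Z+\frac{\sigma\,\tilde y\tilde y^T}{1+\sigma\xi^TA^{-1}\xi}.\tag{14}$$

Since $\sigma|\tilde y|^2\le\alpha^2\|Z\|$ and $\sigma\xi^TA_+^{-1}\xi\le1$, we have

$$\|\Pi_+-\Pi\|\le\alpha\big(\|Z\|\,\|A^{-1}\|\big)^{1/2}.\tag{15}$$

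The shear $(X,z)\mapsto(X+\Pi_0^Tz,z)$ replaces $\Pi$ by $\Pi-\Pi_0$. It does not change $A$, $Z$, $q$ or reduced parts.

The first lemma describes $2N$ crossings between two pieces whose gradients differ by $Y$. They add a prescribed multiple of $YY^T$ to $A$ while multiplying $Z$ only by about $\alpha^4$. In this lemma the constants $C$ and $O(\cdot)$ depend only on $\beta$.

**Lemma 4.** *Let $\theta>0$ be small enough and let $G\ge1$. There is $Q_0=Q_0(\beta,\theta,G)$ with the following property. Let $V=R^N$, with basis $e_1,\dots,e_N$, and suppose that*

$$q^TA^{-1}q=1,\quad Y^TA^{-1}q=0,\quad Y^TA^{-1}Y=\nu,\quad \nu N\ge Q_0,\quad \nu^2N\le1,\quad 1\le\Sigma\nu\le G.$$

*Let $\theta^3\le\theta_1\le\theta$ and $0\le\varsigma\le\theta^2$. Then from the state*

$$x=(0,\theta_1e_1),\qquad g=(q,\theta_1e_1),\qquad M=[A,0,I+\varsigma e_1e_1^T]$$

*there is a formal run of $2N$ steps with the following properties.*

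a) *The gradients have alternately the forms $(q,v)$ (type 1) and $(q-Y,v)$ (type 2). The last state has $z=v=0$ and matrix $[A+\Sigma YY^T,\Pi,W]$, where $\|W-\alpha^4I\|\le C\theta^2$.*

b) *At every state $|v-z|\le C\theta^2|z|$. Except at the last state, $1/N\le|z|\le N$. Distinct states satisfy $|z-z'|\ge\frac12\max\{|z|,|z'|\}$.*

c) *At states of type 1, $1+Y\cdot X>0$. At states of type 2, $|1+Y\cdot X|\le C\theta^2|z|^2$.*

d) *Every step has $t\le N^2$ and is $C\theta^2$-exact, even with $|s|$ replaced in* (12) *by the length of its $V$-component.*

P r o o f. The hypotheses imply $\nu\le1/Q_0$ and $N\ge Q_0^2$. For a parameter $b\in[N^{-1/4},1]$ put

$$\theta_j=\frac{b\,\theta}{\sqrt{1+\nu j}}\quad(2\le j\le N),\qquad v_j=\theta_je_j\quad(1\le j\le N),\qquad v_{N+1}=0 .$$

If $Q_0$ is large, then $2/N\le\theta_j\le\theta$. The $j$-th pair of steps will lead from a state of type 1 with $z=v=v_j$ to one with $z=v=v_{j+1}$.

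All updates have $\xi=\pm Y$. So the first block is always of the form $A+\Sigma'YY^T$, and $\Pi q=0$. Put $\kappa=1/\nu+\Sigma'$ and $\pi=\Pi Y$. Then (14) reads

$$\sigma=\frac{\alpha^2-1}{1/\kappa+\tilde y^TZ^{-1}\tilde y},\quad \kappa_+=\kappa+\sigma,\quad \pi_+=\pi\pm\frac{\sigma\tilde y}{\kappa_+},\quad Z_+=Z+\frac{\sigma\kappa}{\kappa_+}\tilde y\tilde y^T.\tag{16}$$

*The matrices.* Let $Z,\pi,\kappa$ be the values at the start of pair $j$. Choose the gradient of type 2 to be

$$(q-Y,\ v_j+\tilde y-\pi),\qquad\text{where }\ \tilde y=-\theta_j^{-2}v_j+Z(v_j-v_{j+1}).\tag{17}$$

The two updates of the pair then have reduced parts $\tilde y$ and $\tilde y'=v_{j+1}-v_j-(\kappa/\kappa_+)\tilde y$. Call their weights $\sigma$ and $\sigma'$.

Let $\|u\|_j=\sum_l2^{|l-j|}|u_l|$. We show by induction that, at the start of pair $j$, the matrix $Z-I$ is supported on its leading $j\times j$ block and

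$$\|Ze_j-e_j\|_j\le C\theta^2.\tag{18}$$

This holds for $j=1$. For the induction step we use only the weaker bound $1/2$ in (18), so that the constant does not accumulate. That bound gives $\|\theta_j\tilde y+e_j\|_j\le4\theta^2$. Since $Z\succeq I$, it also gives $e_j^TZ^{-1}e_j\ge1/2$. Hence $\sigma\le C\theta_j^2$ and $\|\theta_j\tilde y'-e_j\|_j\le C\theta^2$. Since $Z_+\preceq\alpha^2Z$, also $\sigma'\le C\theta_j^2$.

The vectors $\theta_j\tilde y$ and $\theta_j\tilde y'$ have coordinate $j+1$ of size $O(\theta^2)$, and their later coordinates vanish. So (16) and $\|\cdot\|_{j+1}\le2\|\cdot\|_j$ prove the assertion for $j+1$.

By (18), $Z^{-1}e_j=e_j+O(\theta^2)$. Using (16) twice, we obtain

$$\sigma=(\alpha^2-1+O(\theta^2))\theta_j^2,\quad Z_+e_j=\alpha^2e_j+O(\theta^2),\quad \sigma'=(\alpha^4-\alpha^2+O(\theta^2))\theta_j^2 .$$

Thus pair $j$ adds to $Z$ the matrix $(\alpha^4-1)e_je_j^T$, together with a matrix whose $(l,l')$ entry is $O(\theta^22^{-|l-j|-|l'-j|})$. The total error has absolute row sums $O(\theta^2)$, which gives the bound on $W$. Similarly, every coordinate of $\pi$ is $O(\theta\nu)$. Hence $|\pi|\le C\theta\nu\sqrt N\le C\theta$ throughout.

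The final value of $\nu\Sigma'$ is continuous in $b$ and lies between constant multiples of $\nu\sum\theta_j^2$. For $b=N^{-1/4}$ this sum is at most $2\theta^2$. For $b=1$ it is at least $\theta^2\log((1+\nu N)/3)$. If $Q_0$ is large, some $b$ therefore gives $\Sigma'=\Sigma$.

*The points.* For the first update of pair $j$, formula (13) gives

$$g^TM^{-1}g=1+O(\theta^2),\quad y^TM^{-1}g=-1+O(\theta^2),\quad y^TM^{-1}y=\theta_j^{-2}(1+O(\theta^2)).\tag{19}$$

Lemma 1 ii) uses only (5). It shows that the $V$-components of the two directions are $Z^{-1}v_j$ and $Z^{-1}(v_j+\gamma\tilde y)$, with $\gamma=\beta^2+O(\theta^2)$. Take the step lengths

$$t=\theta_j^{-2}-1/\gamma,\qquad t'=1/\gamma .$$

By (17), the two steps change $z$ by exactly $v_{j+1}-v_j$. This proves a).

At the intermediate state, both $z$ and $v$ equal $-\theta_j^{-1}(e_j+O(\theta^2))$. The nonzero vectors $z$ therefore have directions close to distinct vectors $\pm e_j$. This proves b).

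By (19), in both steps $|g_k\cdot s|$ and the squared length of the $V$-component of $s$ equal $\theta_j^{-2}(1+O(\theta^2))$. The product $g_{k+1}\cdot s$ is $O(\theta^2\theta_j^{-2})$ in the first step and $O(\theta/\theta_j)$ in the second. This proves d).

Finally, consider the quantity $Y\cdot X+\pi\cdot z$, which is initially zero. By (13) and (16), it changes during pair $j$ as follows:

- the first step does not change it;
- the first update adds $-(\alpha^2-1+O(\theta^2))/\kappa_+$;
- the second step adds $t'/\kappa_+=(\alpha^2+O(\theta^2))/\kappa_+$;
- the second update adds $O(\theta^2)/\kappa_+$.

It is therefore nonnegative at all states of type 1, and it is $O(\nu j)$ during pair $j$. Since $|\pi|\le C\theta$ and $1+\nu j\le2\theta^2/\theta_j^2$, c) follows. ∎

We next describe the motion in $R^3$. Fix $0<\omega\le1/8$. Until the last part of the proof of Theorem 2, the constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $\beta$ and $\omega$, and $\theta$ is small in terms of these two numbers.

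Let $p_0\ge1/\theta$ be an integer, and let $p_*>p_0$ be an integer or $\infty$. Put

$$\eta_p=\frac1{\min\{p,p_*\}}\quad(p\ge p_0),\qquad \Lambda=1+\frac{\alpha^2-1}{1+\theta^4},\qquad e=(0,0,1).$$

Identify $R^2$ with $e^\perp\subset R^3$, and let $b^\perp$ denote the rotation of $b\in R^2$ through a right angle. Starting from $b_{p_0}\in R^2$ with $0<|b_{p_0}|\le1$, define $u_p$ and $b_p$ successively by

$$u_p=b_p-\eta_pb_p^\perp,\qquad u_{p+1}=b_p-\omega\eta_pb_p^\perp .\tag{20}$$

Put

$$r_p=|b_p|,\qquad \xi_p=u_{p+1}-u_p,\qquad X_p=u_p+(-1)^p\theta\eta_p^3r_p^2\,e .$$

The ratios $r_{p+1}^2/r_p^2$ and $|u_{p+1}|^2/|u_p|^2$ lie between $\exp(-\eta_p^2)$ and $\exp(-\eta_p^2/2)$. The angle from $u_p$ to $u_{p+1}$ lies in $[\eta_p/2,\eta_p]$. It follows that

$$|u_{p'}-u_p|\ge c\,\eta_pr_p\qquad(p'>p).\tag{21}$$

Indeed, if $p'-p\le1/\eta_p$, the angle between the two vectors lies in $[\eta_p/2,1]$. Otherwise $|u_{p'}|\le|u_p|\exp(-\eta_p/16)$, because $\eta_j\ge\eta_p/2$ for $p\le j\le2p$.

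**Lemma 5.** *For every $\Omega_{p_0}>0$ there are numbers $\Omega_p$ with $1/(2\omega)\le\Omega_{p+1}/\Omega_p\le C$, positive definite matrices $A_p'$ $(p\ge p_0)$ and $A_p$ $(p>p_0)$, vectors $Y_p$ and numbers $\Sigma_p$ $(p>p_0)$ with the following properties.*

a) *The vector $X_{p+1}-X_p$ is a negative multiple of $(A_p')^{-1}u_p$. With $\chi_p=\xi_p^T(A_p')^{-1}\xi_p$,*

$$A_{p+1}=A_p'+(\Lambda-1)\xi_p\xi_p^T/\chi_p,\qquad A_p'=A_p+\Sigma_pY_pY_p^T .$$

b) *The numbers $\chi_{p-1}$, $u_p^TA_p^{-1}u_p$ and $-\xi_{p-1}^TA_p^{-1}u_p$ are all $\asymp1/\Omega_p$.*

c) *We have $Y_p=e+O(\theta\eta_pr_p)$ and*

$$Y_p^TA_p^{-1}u_p=0,\qquad Y_p^TA_p^{-1}Y_p\asymp\theta^2\eta_p^2/\Omega_p,\qquad 1\le\Sigma_pY_p^TA_p^{-1}Y_p\le C .$$

d) *Up to factors $1+O(\theta)$, the eigenvalues of $A_p'$ are*

$$\Omega_pr_p^2,\qquad a(1-a)\eta_p^2\,\Omega_pr_p^2,\qquad J_p\Omega_p .$$

*Here $a\in[c,\omega]$ depends only on $\beta,\omega,\theta$, and $J_p\asymp(\theta\eta_p)^{-2}$ does not depend on $\Omega_{p_0}$ or $r_{p_0}$.*

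P r o o f. *The plane.* By (20), $b_{p+1}$ is a scalar multiple, with factor $1+O(\eta_p^2)$, of $b_p+\gamma_p\eta_pb_p^\perp$, where $\gamma_p=1-\omega+O(\eta_p)$. Let $a_p\in(0,\omega)$ solve

$$(\gamma_p+a_p)(\omega-a_p)=\Lambda a_p(1-a_p).\tag{22}$$

The difference of the two sides changes sign on $[0,\omega]$, and its derivative has absolute value between $1$ and $C$ there. So $a_p\asymp1$, $\omega-a_p\asymp1$ and $a_p=a+O(\eta_p)$, where $a$ is the solution for $\gamma_p=1-\omega$. Put

$$S_p'=\Omega_p\big(a_pu_pu_p^T+(1-a_p)b_pb_p^T\big),\qquad S_{p+1}=S_p'+\frac{(\Lambda-1)\xi_p\xi_p^T}{\xi_p^T(S_p')^{-1}\xi_p},$$

with inverses taken in $R^2$.

The matrix $S_p'/\Omega_p$ is the mean of $(b_p+s\eta_pb_p^\perp)(b_p+s\eta_pb_p^\perp)^T$ for any random variable $s$ with mean $-a_p$ and variance $a_p(1-a_p)$. Since $\xi_p$ is parallel to $b_p^\perp$, passing to $S_{p+1}$ multiplies this variance by $\Lambda$. By (22), the new mean and variance belong to a distribution on $\{-\omega,\gamma_p\}$. Its mass at $-\omega$ is $a_p'=(\gamma_p+a_p)/(\gamma_p+\omega)\ge1/2$. Hence

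$$S_{p+1}=\Omega_p\big(a_p'u_{p+1}u_{p+1}^T+a_p''b_{p+1}b_{p+1}^T\big),\qquad c\le a_p''\le1 .$$

Define $\Omega_{p+1}=\Omega_pa_p'/a_{p+1}$. Then the ratios $\Omega_{p+1}/\Omega_p$ are as stated, and

$$S_p'-S_p=E_pb_pb_p^T,\qquad \Omega_p/2\le E_p\le\Omega_p .$$

*The third coordinate.* For $p>p_0$, let $\bar Y_p=e+w_p$, with $w_p\in R^2$, be orthogonal to $X_p-X_{p-1}$ and $X_{p+1}-X_p$. The components of $w_p$ along the unit vectors in the directions $b_p^\perp$ and $b_{p-1}^\perp$ are, respectively,

$$\pm(-1)^p\,\frac{2\theta\eta_p^2r_p}{1-\omega}\,(1+O(\eta_p)).$$

The angle between these directions is $(1-\omega)\eta_p(1+O(\eta_p))$. Solving for $w_p$ gives

$$w_p=(-1)^{p+1}\frac{4\theta\eta_p}{(1-\omega)^2}\big(b_p+O(\eta_pr_p)\big).$$

The difference $w_{p+1}-w_p$ is orthogonal to $\xi_p$. It therefore equals $\ell_pb_p$, where $|\ell_p|\asymp\theta\eta_p$ and $\ell_p$ does not depend on $r_{p_0}$. Define

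$$\frac1{\mu_p}=\sum_{j\ge p}\frac{\ell_j^2}{E_j}\asymp\frac{\theta^2\eta_p^2}{\Omega_p},\qquad \Sigma_p=\mu_{p+1}-\mu_p=\frac{\mu_p\mu_{p+1}\ell_p^2}{E_p}\asymp\mu_p,$$

$$A_p=S_p+\mu_p\bar Y_p\bar Y_p^T,\qquad A_p'=S_p'+\mu_{p+1}\bar Y_{p+1}\bar Y_{p+1}^T,\qquad Y_p=\bar Y_p+\frac{\mu_{p+1}\ell_p}{\Sigma_p}\,b_p .$$

Expanding gives $A_p+\Sigma_pY_pY_p^T=A_p'$.

If a matrix is a weighted sum of three terms $uu^T$ with independent vectors $u$, then these vectors are orthogonal with respect to its inverse, and their squared norms are the reciprocal weights. We apply this to $A_p$ with the vectors $u_p,b_p,\bar Y_p$, and to $A_p'$ with $u_p,b_p,\bar Y_{p+1}$.

First, $(A_p')^{-1}u_p$ is orthogonal to $b_p$ and $\bar Y_{p+1}$, as is $X_{p+1}-X_p$. Also $u_p\cdot\xi_p<0$, and

$$\chi_p=\xi_p^T(S_p')^{-1}\xi_p=\frac{(1-\omega)^2}{\Omega_pa_p(1-a_p)}.$$

This proves a). The planar component of $A_p^{-1}u_p$ is $-b_p^\perp/(\Omega_pa_p\eta_pr_p^2)$, which gives b). Next,

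$$Y_p^TA_p^{-1}u_p=0,\qquad \Sigma_pY_p^TA_p^{-1}Y_p=\frac{\Sigma_p}{\mu_p}+\frac{\mu_{p+1}E_p}{\mu_p\Omega_{p-1}a_{p-1}''}\in[1,C],$$

which gives c).

Finally, $S_p'$ has trace $\Omega_pr_p^2(1+a_p\eta_p^2)$ and determinant $\Omega_p^2r_p^4a_p(1-a_p)\eta_p^2$. The matrix $A_p'$ is congruent to $S_p'\oplus\mu_{p+1}$ by a matrix $I+O(\theta)$. This gives d). ∎

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The *patch* with centre $o$, radius $R$ and affine function $P$ is $\psi(|x-o|/R)P(x)$.

**Lemma 6.** *Let the balls $B(o_j,2R_j)$ be disjoint, with $R_j\to0$. Suppose that $|P_j(o_j)|\le\theta R_j^2$ and $|P_j'|\le\theta R_j$. Then the sum of the patches has a $C\theta$-Lipschitz gradient, of norm at most $C\sup_j(|P_j(o_j)|/R_j+|P_j'|)$. The sum and its gradient vanish outside the balls. The constant $C$ is absolute.*

P r o o f. By the product rule, each patch satisfies the gradient bound and has Hessian of norm at most $C\theta$. By disjointness the same holds for finite sums. These sums converge uniformly together with their gradients. ∎

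**Theorem 2.** *Assume* (4), *and let $0<\tau\le\min\{1/10,\ m_1,\ (1-2m_2)/5\}$. There are positive constants $c_0,C_0,n_0$, depending only on $\beta$ and $\tau$, such that the following statements hold.*

i) *For every $n\ge n_0$ there are a pair in $\mathcal P(\tau)$ on $R^n$ and a run with $|x_1|\le C_0$ such that*

$$f(x_k)-f^*\ge c_0\exp(-C_0k/n^2)\qquad\text{for all }k .$$

ii) *In the Hilbert space $\ell_2$ there are a pair in $\mathcal P(\tau)$ and a run such that $f(x_k)-f^*\ge c_0$ for all $k$ and the iterates have no weak limit.*

*In both runs exactly one function is active at each iterate. Moreover $|t_k-t_k^*|\le2\tau t_k$, where $t_k^*$ minimizes $f(x_k-td_k)$.*

P r o o f. **1. Constants.** Put

$$\omega=\min\{\tau/2,\ (2\alpha^4)^{-18}/8\}.$$

Choose in turn a small $\theta$, a large integer $Q$ and a large integer $p_0$, all independent of $n$.

In case i), let $p_*=2^{l_*}$, where $l_*$ is the largest integer with $3+2Q4^{l_*}\le n$. Take $n_0$ so large that $p_*>p_0$. In case ii), let $p_*=l_*=\infty$.

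Choose mutually orthogonal subspaces $V_l\subset V$ of dimension $Q4^l$ for the integers $0\le l\le l_*$. Cycle $p$ will use the subspace with $2^l\le1/\eta_p<2^{l+1}$. Its dimension is $N_p\asymp Q\eta_p^{-2}$. By Lemma 5,

$$\nu_p:=\frac{Y_p^TA_p^{-1}Y_p}{u_p^TA_p^{-1}u_p}\asymp\theta^2\eta_p^2 .$$

So we can choose $Q$ such that $\nu_pN_p\ge Q_0$, where $G$ in Lemma 4 is the constant of Lemma 5 c). We then choose $p_0$ such that $\nu_p^2N_p\le1$.

We also require $a(1-a)/p_0^2$ to be within a factor $1+\theta$ of an integer power of $\alpha^2$. Arbitrarily large integers $p_0$ have this property. Choose $r_{p_0}\in(\beta,1]$ so that $J_{p_0}/r_{p_0}^2$ is an integer power of $\alpha^2$. Choose $\Omega_{p_0}$ so that $\Omega_{p_0}r_{p_0}^2$ is a large integer power of $\alpha^2$. By Lemma 5 d), the eigenvalues of $A_{p_0}'$ are then

$$(1+O(\theta))\,\alpha^{2j_i},\qquad i=1,2,3,\tag{23}$$

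with integers $j_i\ge2$.

Put $T_p=\alpha Qp_0^2(2\alpha^4)^{p-p_0}$ and $\zeta_p=\Omega_p^{-1/2}$. Then $N_p$, $1/\eta_p$ and $1/r_p$ are at most $T_p$. By the choice of $\omega$, the sequence $T_p^9\zeta_p$ is at least halved from each $p$ to the next. We take $\Omega_{p_0}$ large enough, but bounded independently of $n$, so that

$$T_p^9\zeta_p\le\theta\qquad(p\ge p_0).\tag{24}$$

**2. The cycles.** Start at $(X_{p_0},0)$ with gradient $(u_{p_0},0)$ and matrix $[A_{p_0}',0,I]$. We maintain the following situation before each cycle $p>p_0$:

- the matrix is $[A_{p-1}',\Pi,Z]$;
- the gradient has first component $u_{p-1}$ and reduced part zero;
- each $V_l$ is invariant under $Z$, and the restriction $Z_l$ has condition number at most $1+C\theta^2$.

Let $V_l$ be the subspace used by cycle $p$, and let $N=N_p$. Put $F=Z_l^{1/2}U$, where the isometry $U:R^N\to V_l$ will be chosen below. Put also

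$$\lambda=\|Z_l\|,\qquad \rho=u_p^TA_p^{-1}u_p,\qquad \delta_p=\sqrt{\lambda\rho}.$$

The cycle begins with the step $(X_p-X_{p-1},0)$, which is possible by (13) and Lemma 5 a). Give the new gradient the first component $u_p$ and, before the update, the reduced part $\theta^2\sqrt{\chi_{p-1}}\,Fe_1$. By (20), this step is $\omega$-exact.

The weight of the update is $\sigma=(\Lambda-1)/\chi_{p-1}$. By (14), the first block becomes $A_p$, and $Z_l$ becomes $F(I+\varsigma e_1e_1^T)F^T$ with $0\le\varsigma\le\theta^4$. The reduced part of the gradient is multiplied by $1-\sigma\xi_{p-1}^TA_p^{-1}u_p$, which lies in $[1,C]$ by Lemma 5 b). It thus becomes $\sqrt\rho\,\theta_1Fe_1$ with $\theta_1\asymp\theta^2$.

Use local coordinates, obtained by a shear, in which now $\Pi=0$. Apply Lemma 4 to the data $\rho A_p$, $u_p$, $Y_p$, $\rho\Sigma_p$. With $D=\operatorname{diag}(I,\sqrt\rho F)$, transfer its run to $R^3\oplus V_l$ by

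$$x\mapsto\delta_p^2D^{-T}x,\qquad g\mapsto Dg,\qquad M\mapsto\rho^{-1}DMD^T,\qquad t\mapsto\lambda t .\tag{25}$$

This preserves (5) and (6). With a suitable local origin $o_p$, the transferred run starts at our current state. The rest of $V$ is unaffected. These $2N$ steps complete the cycle.

At the end the first block is $A_p'$ and the reduced part of the gradient is zero. The matrix $Z_l$ has become $Z_l^{1/2}UWU^TZ_l^{1/2}$, where $W$ does not depend on $U$. Choose $U$ to map the eigenvectors of $W$ to those of $Z_l$, with the eigenvalues in opposite orders. The new condition number is then at most the larger of those of $Z_l$ and $W$. So the required situation is restored, with the same constant. Each cycle multiplies $\|Z\|$ by at most $2\alpha^4$, so $\|Z\|\le T_p$ during cycle $p$.

**3. Position of the iterates.** During cycle $p$, Lemma 5 d) gives $\|A^{-1}\|\le CT_p^4\zeta_p^2$. By (15), the total variation of $\Pi$ in the cycle is $O(T_p^4\zeta_p)$. Hence $\Pi$ tends to a limit $\Pi_\infty=O(\theta)$.

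Apply to the whole run the shear that makes this limit zero, and call the result the *working coordinates*. In them $\|\Pi\|\le CT_p^4\zeta_p$ during cycle $p$.

Consider the $2N+1$ states of the run (25). Let $z$ and $v$ be the $V$-components of their points and gradients in the local coordinates. On both components, (25) acts as $\delta_p(U+O(\theta^2))$. Also $c\zeta_p\le\delta_p\le CT_p\zeta_p$, so $|z|\le CT_p^2\zeta_p$. The step lengths are at most $T_p^3$. By (13), each of the $2N$ steps therefore changes the $R^3$-component by $O(T_p^7\zeta_p^2)$.

Let $\hat\Pi$ be the value of $\Pi$ at the first of these states. Put $\hat q_p=(u_p,\hat\Pi u_p)$ and $\hat Y_p=(Y_p,\hat\Pi Y_p)$. In working coordinates the states satisfy

$$x_k-o_p=(0,z)+O(T_p^8\zeta_p^2),\qquad g_k=\begin{cases}\hat q_p+(0,v)&\text{for type 1},\\ \hat q_p-\hat Y_p+(0,v)&\text{for type 2}.\end{cases}\tag{26}$$

The $V$-component of $x_k-o_p$ is exactly $z$. Shears preserve the pairing of gradients with displacements. So Lemma 4 c) gives

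$$\delta_p^2+\hat Y_p\cdot(x_k-o_p)\ \text{ is positive for type 1, and is }O(\theta^2|z|^2)\text{ for type 2}.\tag{27}$$

The total displacement in cycle $p$ is $(X_p-X_{p-1},0)+O(T_p^2\zeta_p)$. The errors are summable, and we translate the run so that their accumulated sum tends to zero. By (24) and Lemma 5 c),

$$o_p=(X_p,0)+O(T_p^2\zeta_p),\qquad |e\cdot o_p|+\delta_p^2=O(\theta\eta_p^2r_p^2),\qquad |\hat q_p-o_p|+|\hat Y_p-e|=O(\theta\eta_pr_p).\tag{28}$$

We regard the starting state as cycle $p_0$, of type 1. Let $o_{p_0}$ and $\hat q_{p_0}$ be its point and gradient, and put $\hat Y_{p_0}=e$ and $\delta_{p_0}=\zeta_{p_0}$. Then (28) holds for it too.

**4. The first iterations.** We extend the run backwards to a matrix close to $I$. For this purpose, undo temporarily the shear of part 3, so that the starting matrix is $A_{p_0}'\oplus I$.

Given a state $(x,g,M)$, let $u\in R^3$ be a unit eigenvector of $M$, with eigenvalue $\lambda$ and with $u\cdot e\ge0$. For $R>0$ put

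$$M_-=M-(1-\beta^2)\lambda uu^T,\qquad g_-=g+Ru,\qquad x_-=x+\beta^2\lambda M_-^{-1}g_- .$$

This state precedes $(x,g,M)$ in a formal run, and the eigenvalue $\lambda$ has been divided by $\alpha^2$. As $R\to\infty$, both $x_--Ru$ and $g_--Ru$ stay bounded. So for large $R$ the step is $\theta$-exact, and

$$|g_--x_-|\le\theta|x_-|,\qquad e\cdot x_-\ge-\theta|x_-|,\qquad |x_-|\ge10(1+|x|).\tag{29}$$

Do this $j_1$, $j_2$ and $j_3-1$ times with the three eigenvectors belonging to (23), in this order. Call the last state obtained $(x_1,g_1,M_1)$, and put

$$M_0=M_1-(1-\beta^2)\frac{g_1g_1^T}{g_1^TM_1^{-1}g_1}.$$

Then (5) holds for $k=1$ with $g_0=0$. As the last $R$ grows, the direction of $g_1$ tends to the third eigenvector. Hence we can arrange that $M_0=I+O(\theta)$.

The starting data are bounded independently of $n$, and all these matrices are at least $I/2$. So the number of added states and their norms can be bounded independently of $n$. We give the added states type 1. In working coordinates, the estimates of this part persist up to relative errors $O(\theta)$.

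**5. The functions.** Begin with $f_1=\frac12|x|^2$ and $h=e\cdot x$. We add two layers of patches to each, and then put $f_2=f_1-h$.

The first layer has two kinds of patches.

- At a point $x_k$ from part 4, use radius $|x_k|/8$. The affine function is $(g_k-x_k)\cdot(x-x_k)$ for $f_1$. For $h$ it is a constant $C\theta|x_k|$, chosen by (29) to make $h(x_k)>0$.
- At $o_p$, use radius $c\eta_pr_p$ with a small constant $c$. The affine functions are $(\hat q_p-o_p)\cdot(x-o_p)$ for $f_1$ and $\delta_p^2+\hat Y_p\cdot(x-o_p)-e\cdot x$ for $h$.

By (21), (28) and (29), the doubled balls are disjoint and miss the origin. Lemma 6 applies with $O(\theta)$ in place of $\theta$. On the inner ball around $o_p$ we now have

$$f_1'(x)=\hat q_p+(x-o_p),\qquad h(x)=\delta_p^2+\hat Y_p\cdot(x-o_p).$$

The second layer is placed at the points (26), for $p>p_0$, with radii

$$R_k=\tfrac1{20}\max\{|z|,\ \delta_p/(2N_p)\}.$$

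By Lemma 4 b), the doubled balls are disjoint. By (24), they lie in the inner ball around $o_p$.

For $f_1$, use the affine function that vanishes at $x_k$ and has gradient $(0,v)-(x_k-o_p)$. By Lemma 4 b), (24) and (26), this gradient has norm

$$O(\theta^2|z|+T_p^8\zeta_p^2)=O(\theta R_k).$$

For $h$, use a patch only at points of type 2, with a constant $-C\theta R_k^2$. By (27), this constant can be chosen to make $h(x_k)<0$.

Now $f_i$ is the only active function at each point of type $i$, and $f_i'(x_k)=g_k$ there. By Lemma 6, (3) holds with $O(\theta)$ in place of $\tau$.

**6. Conclusion.** Apply the linear change $x\mapsto M_0^{1/2}x$, whose matrix is $I+O(\theta)$. The initial matrix becomes $I$. If $\theta$ was chosen small enough, the pair now belongs to $\mathcal P(\tau)$. Every step is $(\omega+O(\theta))$-exact, and hence $\tau$-exact.

Since $\tau\le m_1$, the second condition of (7) holds. Strong convexity and (12) give

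$$f(x_k)-f(x_{k+1})\ge-g_{k+1}\cdot s+\frac{1-\tau}2|s|^2\ge\Big(\frac12-2\tau\Big)t_k\rho_k>m_2t_k\rho_k .$$

So the formal run is a run of the algorithm. Strong convexity along the search line also gives

$$\frac{|t_k-t_k^*|}{t_k}\le\frac{|g_{k+1}\cdot s|}{(1-\tau)|s|^2}\le2\tau .$$

An iterate of cycle $p$ has $|x_k|\ge r_p/2$. Therefore

$$f(x_k)\ge\frac{r_p^2}{10}\ge\frac{\beta^2}{10}\exp\Big(-\sum_{j=p_0}^{p-1}\eta_j^2\Big).\tag{30}$$

The iterates of part 4 have larger values than that of cycle $p_0$.

In case i), the sum in (30) is at most $1+\max\{0,p-p_*\}/p_*^2$. Each cycle from $p_*$ onwards contains more than $p_*^2$ steps, so the sum is at most $1+k/p_*^4$. Since $p_*^2\ge(n-3)/(8Q)$, this proves i).

In case ii), the sum is at most $1$. Moreover $r_p$ tends to a positive limit, while the turning angles of $u_p$ tend to zero and have an infinite sum. The iterates therefore accumulate at every point of an ellipse, and have no weak limit. ∎

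Lemma 2 i) and Theorems 1 and 2 give the following.

**Corollary.** *Fix $\beta,m_1,m_2,\tau$ as in Theorem 2. There is $\varepsilon_0>0$ such that the following holds for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. Over all pairs in $\mathcal P(\tau)$ on $R^n$ and all runs with $|x_1|\le C_0$, the largest number of iterations needed to reach $f(x_k)-f^*\le\varepsilon$ lies between two constant multiples of $n^2\log(1/\varepsilon)$.*

**Remark 2.** In our example the multiplier of $f_2$ at the solution is zero. This is not essential for any finite part of the run. If a small enough positive constant is added to $f_2$, any given finite number of steps remains admissible, because the comparisons of function values above are strict. The new solution is close to $0$ but different from it. Neither gradient vanishes there, so both multipliers are positive.

**Remark 3.** Theorem 1 covers every line search that satisfies (7). Theorem 2 shows that its exponent cannot be improved by any argument based on (7), even if the step lengths are also required to be exact within a fixed relative tolerance. It does not settle the rate for a prescribed procedure, such as the exact line search or the procedure in Remark 1 of [6]. The constants produced by our construction are very large, so the result is asymptotic in $n$.
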